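# LINEAR SYSTEMS WHOSE FEASIBLE BOX COMPLEMENTARITY PROBLEMS ARE ALL SOLVABLE

Claude

*Autonomous unpublished manuscript*

### Abstract

Wang's principal pivoting scheme solves every feasible box linear complementarity problem (BLCP) with a row sufficient matrix. This paper determines all linear systems for which feasibility implies solvability for every choice of bounds and constant vector. No assumption is made on the principal minors. These systems are characterized by two sign rules on the $2\times2$ principal submatrices of their dictionaries, and also by a block normal form. Besides a row sufficient part, the normal form admits just one kind of block: a matrix with negative diagonal in which the Schur complement of each diagonal entry is row sufficient. A finite pivoting scheme, started from a point in general position, is given for these blocks.

**Keywords** Box linear complementarity problem, Row sufficient, $Q_0$-matrix, Principal pivoting

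**2020 MR Subject Classification** 90C33, 90C20, 15B48

## §1. Introduction

Júdice and Pires$^{[8]}$ treated box linear complementarity problems (BLCPs) with $P$-matrices by principal pivoting. Wang$^{[14]}$ enlarged the scope to row sufficient matrices, that is, matrices $M$ for which $u\circ M^\top u\le0$ implies $u\circ M^\top u=0$ ($\circ$ is the componentwise product). When his scheme stops without a solution, even the linear constraints of the problem are inconsistent. It is natural to ask how far this can be carried. *For which linear systems is every feasible BLCP solvable, whatever the bounds and the constant vector?* This paper answers the question completely.

For the single box $x\ge0$, the corresponding matrices form the class $Q_0$. Eaves$^{[6]}$ described this class by the convexity of the union of the complementary cones. Descriptions in terms of the entries require further hypotheses, such as nonnegative principal minors (Aganagić and Cottle$^{[1]}$) or nonnegative entries (Murthy and Parthasarathy$^{[10]}$). Cottle, Pang and Venkateswaran$^{[5]}$ proved that row sufficient matrices belong to $Q_0$.

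If the principal minors are assumed nonnegative, the answer to our question is row sufficiency, and this case is close to [1] and to the $2\times2$ criterion of Cottle and Guu$^{[4]}$. The substance of the question lies in the negative minors. Solvability over $x\ge0$ has been studied for particular patterns of such minors, notably for $N$-matrices$^{[9,11]}$, whose principal minors are all negative, and for almost $P_0$-matrices$^{[12]}$. We prescribe no pattern. We show that negative minors can arise only from one kind of block, which generalizes the $N$-matrices, and we determine exactly how such blocks may be attached to the rest of the system.

We use the formulation of [14], with its vector $c$ absorbed into the constant term. Let $N=\{1,\dots,n\}$. A *principal dictionary* (PD) is a system
$$w=Mz+q,$$
where for each $i\in N$ the pair $(w_i,z_i)$ is either $(y_i,x_i)$ or $(x_i,y_i)$. The variables in $w$ are *basic*. A pivot on a nonsingular principal submatrix produces another PD, whose matrix is called a *transform* of $M$. All these PDs describe translates of one subspace
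$$V=\{(x,y):w=Mz\},$$
which we call the *system*.

Given bounds $a\le b$, with $a_i\in R\cup\{-\infty\}$ and $b_i\in R\cup\{+\infty\}$, put
$$\Gamma_i=\{(x_i,y_i):\ a_i\le x_i\le b_i,\ \ y_i>0\Rightarrow x_i=a_i,\ \ y_i<0\Rightarrow x_i=b_i\},$$
$$\widehat\Gamma_i=\{(x_i,y_i):\ a_i\le x_i\le b_i,\ \ y_i\ge0\text{ if }b_i=+\infty,\ \ y_i\le0\text{ if }a_i=-\infty\}.$$
The set $\widehat\Gamma_i$ is the closed convex hull of $\Gamma_i$. A point satisfying the PD is a *solution* if it lies in $\Gamma=\prod\Gamma_i$, and is *feasible* if it lies in $\widehat\Gamma=\prod\widehat\Gamma_i$. Any two points of $\Gamma_i$ satisfy
$$(x_i-x_i')(y_i-y_i')\le0.\tag{1.1}$$

We call the system **box-$Q_0$** if, for all $q,a,b$, the existence of a feasible point implies the existence of a solution. This notion does not depend on the PD. It is also unaffected by a *sign change*, which replaces a pair $(x_i,y_i)$ by $(-x_i,-y_i)$.

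Since the variables $x_i$ may be basic, general linear constraints are included. Let $B$ have full column rank. The variational inequality for the map $G\xi+d$ over the polyhedron $a\le B\xi\le b$ reads
$$x=B\xi,\qquad G\xi+d=B^\top y,\qquad (x,y)\in\Gamma,$$
and elimination of $\xi$ yields a PD. Our result therefore also decides when feasibility implies solvability for all $d$ and all polyhedra of this form.

Two known properties are needed.

**Property 1.1.**$^{[2,5]}$ *Row sufficiency passes to transforms and principal submatrices, and is preserved by sign changes. A row sufficient matrix has nonnegative principal minors.*

**Property 1.2.** *A feasible BLCP with a row sufficient matrix has a solution.*

Property 1.2 is implicit in [14]. For completeness we derive it by the argument of [5]. Write $y=\lambda-\mu$ with $\lambda,\mu\ge0$, omitting $\lambda_i$ if $a_i=-\infty$ and $\mu_i$ if $b_i=+\infty$. The nonnegative quadratic function
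$$\sum(x_i-a_i)\lambda_i+\sum(b_i-x_i)\mu_i$$
attains its minimum over the feasible points, by the Frank–Wolfe theorem. Let $u$ be the multiplier vector of the PD at a minimizer, and write $u^\top(w-Mz)=\sum(r_ix_i+s_iy_i)$. Then $r_is_i=-u_i(M^\top u)_i$. The Kuhn–Tucker conditions give
$$(x_i,\,y_i-r_i)\in\Gamma_i,\qquad (x_i-s_i,\,y_i)\in\Gamma_i .$$
By (1.1), $r_is_i\ge0$ for all $i$. Row sufficiency gives $r_is_i=0$, so $(x_i,y_i)\in\Gamma_i$.

## §2. The Characterization

For a square matrix $E=[e_{ij}]$ with $e_{kk}\ne0$, let
$$E/e_{kk}=[\,e_{ij}-e_{ik}e_{kj}/e_{kk}\,]_{i,j\ne k}.$$
We call $E$ **exceptional** if, for every $k$, $e_{kk}<0$ and $E/e_{kk}$ is row sufficient. Negative numbers and $N$-matrices are exceptional. So is every symmetric matrix, singular or not, with negative diagonal and exactly one negative eigenvalue.

**Theorem 2.1.** *The following statements are equivalent.*

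(a) *The system is box-$Q_0$.*

(b) *The matrix $M=[m_{ij}]$ of every PD obeys the following rules for all $i\ne j$.*

* (R1) *If $m_{ii}=0$ and $m_{ij}\ne0$, then $m_{ij}m_{ji}<0$.*
* (R2) *If $x_i$ is basic, $m_{ii}<0$ and $m_{ij}\ne0$, then $x_j$ is basic, $m_{jj}<0$ and $m_{ij}m_{ji}\ge m_{ii}m_{jj}$.*

(c) *There are a partition $N=\beta_1\cup\dots\cup\beta_r\cup\rho$ and a PD of the form*
$$x_{\beta_l}=E_l\,y_{\beta_l}+q_{\beta_l}\quad(l=1,\dots,r),\qquad w_\rho=C\,y_{N-\rho}+R\,z_\rho+q_\rho,\tag{2.1}$$
*where every $E_l$ is exceptional, $R$ is row sufficient, and*
$$u\circ R^\top u=0\ \Longrightarrow\ u^\top C=0.\tag{2.2}$$
*The cases $r=0$ and $\rho=\emptyset$ are allowed.*

Rule (R1) is the sign property on which the scheme of [14] rests. Condition (2.2) says that, for each $S\subseteq\rho$, the columns of $C$ restricted to $S$ lie in the range of $R_{SS}$.

We prove (a)⇒(b)⇒(c) here and (c)⇒(a) in §3.

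**Proof of (a)⇒(b).** Either variable of a pair can be fixed at zero, with its complement left unrestricted: take $a_l=b_l=0$ to fix $x_l$, and take both bounds infinite to fix $y_l$. Given a PD, we fix $z_l=0$ for all $l\ne i,j$, which leaves a problem of order two. Call a pair *standard* if its bounds are $0$ and $+\infty$. For such a pair the requirement is $w_l,z_l\ge0$ and $w_lz_l=0$, whichever variable is basic.

Suppose (R1) fails. After a sign change, $m_{ii}=0$, $m_{ij}>0$ and $m_{ji}\ge0$. Each of the following cases gives a feasible problem without a solution.

(i) $m_{ji}=0$. Fix $w_i=0$, make pair $j$ standard, and take $(q_i,q_j)=(-m_{ij},\,1-m_{jj})$. The feasible points are those with $z_j=w_j=1$.

(ii) $m_{ji}>0$ and $m_{jj}\ge0$. Make both pairs standard and take $(q_i,q_j)=(-1,1)$. Then $(z_i,z_j)=(0,1/m_{ij})$ is feasible, and every feasible point has $z_j>0$ and $w_j>0$.

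(iii) $m_{ji}>0$ and $m_{jj}<0$. Make both pairs standard and take $(q_i,q_j)=(1,-1)$. Then $(z_i,z_j)=(1/m_{ji},0)$ is feasible, and every feasible point has $z_i>0$ and $w_i>0$.

This proves (R1). Next we claim that in every PD, for $i\neq j$,
$$m_{ii}<0,\ m_{ij}\ne0\ \Longrightarrow\ x_j\text{ is basic}.\tag{2.3}$$
Otherwise $z_j=x_j$, and we may assume $m_{ij}<0$. Make pair $i$ standard, let $[a_j,b_j]=[0,1]$, and take $(q_i,q_j)=(0,-1)$. The only feasible point has $z_i=x_j=0$ and $y_j=-1$, and it is not a solution.

Now assume the hypothesis of (R2). By (2.3), $x_j$ is basic. Put $\delta=m_{ii}m_{jj}-m_{ij}m_{ji}$, and arrange that $m_{ij}>0$.

Suppose $m_{jj}\ge0$. With both pairs standard and $(q_i,q_j)=(-1,1)$, the point $(z_i,z_j)=(0,1/m_{ij})$ is feasible, so there is a solution. In it $z_j>0$, hence $w_j=0$, hence $m_{ji}z_i<0$. Thus $m_{ji}\neq0$, $z_i>0$ and $w_i=0$. Cramer's rule gives $\delta z_i=m_{jj}+m_{ij}>0$, so $\delta>0$. After a pivot on $m_{ii}$ we have
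$$m'_{jj}=\delta/m_{ii}<0,\qquad m'_{ji}\ne0,$$
while $x_i$ is nonbasic. This contradicts (2.3).

Therefore $m_{jj}<0$. A pivot on $m_{jj}$ makes $x_j$ nonbasic and gives $m'_{ii}=\delta/m_{jj}$ and $m'_{ij}\ne0$. By (2.3), $m'_{ii}\ge0$, that is, $\delta\le0$. This proves (R2). ∎

For the next implication we need two lemmas. If $v=M^\top u$, the identity $u^\top w=v^\top z$ holds on $V$. After a principal pivot, the same identity is written with $(u_i,v_i)$ replaced by $(-v_i,-u_i)$ at the pivot indices. The other coefficients, and all the products $u_iv_i$, are unchanged. The first lemma adapts the "improving" procedure of [14] to such identities.

**Lemma 2.1.** *Suppose all transforms of $M$ obey* (R1). *By pivots inside the support of $u$, one can arrange that*
$$u_i\ne0,\ v_i=0,\ u_j\ne0\ \Longrightarrow\ m_{ij}=0\qquad(j=i\text{ included}).\tag{2.4}$$

**Proof.** Let $i,j$ violate (2.4). If $m_{ii}\ne0$, pivot on $\{i\}$. Otherwise pivot on $\{i,j\}$, which is possible by (R1). In both cases $i$ leaves the support of $u$ and no index enters it, so the process ends. ∎

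The second lemma is a form of the criterion in [4].

**Lemma 2.2.** *If all transforms of a matrix $M$ obey* (R1) *and have nonnegative diagonals, then $M$ is row sufficient.*

**Proof.** We first show by induction on $|S|$ that $\det M_{SS}\ge0$ in every transform. Let $M_{SS}$ be nonsingular and $i\in S$. Row $i$ of $M_{SS}$ is nonzero, so some set $J=\{i\}$ or $J=\{i,j\}\subseteq S$ has $\det M_{JJ}>0$. The quotient $\det M_{SS}/\det M_{JJ}$ is a smaller principal minor of a transform, so it is nonnegative.

Now let $u\circ v\le0$, where $v=M^\top u$, and suppose $S=\{i:u_iv_i<0\}$ is nonempty. We may assume (2.4). Then $v_S=M_{SS}^\top u_S$, so $M_{SS}+D$ is singular for the positive diagonal matrix $D=\operatorname{diag}(-v_i/u_i)_{i\in S}$. This is impossible when all principal minors are nonnegative. ∎

**Proof of (b)⇒(c).** In a given PD, let $\Lambda$ be the set of indices $i$ with $x_i$ basic and $m_{ii}<0$. By (R2), the rows indexed by $\Lambda$ vanish outside $\Lambda$, and the relation $m_{ij}\ne0$ is symmetric on $\Lambda$.

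This relation is also transitive. Suppose $i,j,k\in\Lambda$ are distinct, with $m_{ij}\ne0$, $m_{kj}\ne0$ and $m_{ki}=0$. A pivot on $m_{ii}$ leaves row $k$ unchanged and gives
$$m'_{jj}=(m_{ii}m_{jj}-m_{ij}m_{ji})/m_{ii}\ge0 .$$
Then (R2) fails for the pair $k,j$.

Call the equivalence classes the *blocks* of the PD. For a block $\beta$ we have $x_\beta=Ey_\beta$ on $V$, where $E$ has negative diagonal and no zero entry.

We claim that $E$ is exceptional. Fix $k\in\beta$. The transforms of $E/e_{kk}$ are principal submatrices of PDs that are reached by pivots inside $\beta$ and have $x_k$ nonbasic. In particular they obey (R1). In those PDs the rows indexed by $\beta$ still vanish outside $\beta$.

Suppose one of these transforms has a negative diagonal entry, at an index $i\in\beta-\{k\}$. Pivoting on it if necessary, we make $x_i$ basic. The block containing $i$ in the resulting PD lies in $\beta-\{k\}$, so on $V$ the variable $x_i$ is a function of $y_{\beta-\{k\}}$ alone. This contradicts $e_{ik}\ne0$, since the components of $y_\beta$ are independent on $V$. Lemma 2.2 now proves the claim.

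Suppose some blocks $\beta_1,\dots,\beta_r$ of the current PD have been selected (initially none), and let $\rho$ be the set of remaining indices. If a transform of $M_{\rho\rho}$ has a negative diagonal entry, pivots inside $\rho$ produce a PD with a block contained in $\rho$. These pivots do not alter the rows of the selected blocks, so we may add the new block to the list. When this process stops, we have the form (2.1), and $R=M_{\rho\rho}$ is row sufficient by Lemma 2.2.

It remains to prove (2.2). Let $u\circ R^\top u=0$, extend $u$ by zeros to $N$, and put $v=M^\top u$. Then $v_{N-\rho}=C^\top u_\rho$. Apply Lemma 2.1. The pivots lie in $\rho$, so they change neither $v_{N-\rho}$ nor the rows outside $\rho$. All products $u_iv_i$ vanish, so (2.4) gives $m_{ii}=0$ whenever $u_i\ne0$. For such $i$ and for $k\notin\rho$ we have $m_{ki}=0$, and hence $m_{ik}=0$ by (R1). Thus $v_{N-\rho}=0$. ∎

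## §3. The Scheme

This section deals with a single exceptional block,
$$x=Ey+q,\qquad(x,y)\in\Gamma,\tag{3.1}$$
whose order we again denote by $n$. Parts (i) and (ii) of the next lemma extend familiar facts about $N$-matrices$^{[11]}$.

**Lemma 3.1.** *Let $E$ be exceptional.*

(i) *Its principal minors of positive order are nonpositive, and suitable sign changes make all its entries negative.*

(ii) *If $E<0$ and $\eta_i(E\eta)_i<0$ whenever $\eta_i\ne0$, then $\eta\ge0$ or $\eta\le0$.*

(iii) *If $u\circ E^\top u\le0$ and $(E^\top u)_k=0$ for some $k$, then $u\circ E^\top u=0$.*

**Proof.** (i) A principal minor containing the index $k$ is $e_{kk}$ times a principal minor of $E/e_{kk}$, so it is nonpositive. In particular $e_{ij}e_{ji}\ge e_{ii}e_{jj}>0$. The minor on three distinct indices $i,j,k$ is therefore at least
$$2|e_{ii}e_{jj}e_{kk}|+e_{ij}e_{jk}e_{ki}+e_{ji}e_{kj}e_{ik}.$$
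The last two terms have the same sign, so both are negative. Make the first row negative by sign changes. Then the first column is negative, and $e_{1j}e_{jk}e_{k1}<0$ gives $e_{jk}<0$.

(ii) Let $S\neq\emptyset$ be the support of $\eta$, and put $D=\operatorname{diag}(-\eta_i/(E\eta)_i)_{i\in S}$. Then $\eta_S$ is an eigenvector of the positive matrix $-DE_{SS}$ for the eigenvalue $1$. By (i), $\det(I+\theta DE_{SS})$ is strictly decreasing for $\theta>0$. Hence $1$ is the only positive eigenvalue, and $\eta_S$ is a multiple of the Perron vector.

(iii) When $(E^\top u)_k=0$, the remaining components of $E^\top u$ form the vector $(E/e_{kk})^\top u_{N-\{k\}}$. Apply row sufficiency. ∎

When $a<b$, each $\Gamma_i$ consists of a horizontal piece, on which $y_i=0$, and at most two vertical half-lines, on which $x_i$ is at a bound. A *cell* is a product of one piece from each $\Gamma_i$. It is an $n$-dimensional polyhedron, and each of its facets belongs to exactly two cells. We count the cells among their own faces.

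Put $F(x,y)=x-Ey$. Problem (3.1) is solvable iff $q\in F(\Gamma)$, and feasible iff $q\in F(\widehat\Gamma)$. If $\gamma$ is the set of indices at which a cell has a vertical piece, the nullity of $F$ on that cell equals the nullity of $E_{\gamma\gamma}$.

The scheme follows a piecewise linear path, in the manner of Eaves and Scarf$^{[7]}$, from a specially chosen starting point.

**Step 0 (The Starting Step).** Change signs so that $E<0$.

**0.1.** If $a_k=b_k$ for some $k$, pivot on $e_{kk}$. The other pairs form a BLCP with the row sufficient matrix $E/e_{kk}$. Treat it by [14] and stop.

**0.2.** If all $b_i=+\infty$, or all $a_i=-\infty$, stop. Return $(x,y)=(q,0)$ if $a\le q\le b$, and report infeasibility otherwise.

**0.3.** Choose $k$ and $j$, possibly equal, with $a_k$ and $b_j$ finite. Let $P_0$ be the cell with $x_k=a_k$, $y_k\ge0$ and all other pieces horizontal. Choose a point $p^0=(x^0,y^0)$ in its relative interior with
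$$|e_{jk}|\,y^0_k>b_j-x^0_j,\tag{3.2}$$
such that $q^0=F(p^0)$ is in *general position*. This means that, for every face $Q$ of every cell,
$$q^0\notin\operatorname{aff}F(Q)\ \text{ if }\dim F(Q)<n,\qquad q^0\notin\operatorname{aff}(F(Q)\cup\{q\})\ \text{ if }\dim F(Q)<n-1.\tag{3.3}$$
Put $q(t)=q+t(q^0-q)$, and start in $P_0$ at $(p,t)=(p^0,1)$.

**Step 1 (The Advancing Step).** Move $(p,t)$ along the line defined by $F(p)=q(t)$ in the current cell. At the start, move so that $t$ decreases. Afterwards, move away from the facet through which the cell was entered. If $t$ reaches $0$, return $p$. If the motion is unbounded, report infeasibility. If a facet is reached first, go to Step 2.

**Step 2 (The Crossing Step).** Replace the current cell by the other cell containing that facet, and go to Step 1.

**Remark 3.1.** The choice in Step 0.3 is possible. Since $e_{kk}\neq0$, the relative interior points of $P_0$ satisfying (3.2) are mapped onto a nonempty open set, while (3.3) excludes only finitely many proper affine subspaces. No nondegeneracy is required of $q$.

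**Remark 3.2.** Nonsingular and singular cells correspond to the major and transitional steps of [14]. The difference is that $t$ must be allowed to increase. For $x=-y+q$, $0\le x\le1$, $q=-1$ and $q^0=2$, the value $q(t)$ falls to $0$, rises to $1$, and then falls to $-1$.

**Lemma 3.2.** *The point $p^0$ is the only point of $\Gamma$ with $F(p)=q^0$.*

**Proof.** Suppose there is a second one. By (3.3), both lie in relative interiors of nonsingular cells. Replace $E$ by $E'=E+\varepsilon I$, with $\varepsilon>0$ small. The two points then move slightly within their cells to distinct points $(x,y)\in P_0$ and $(x',y')$, both satisfying the perturbed equation with constant vector $q^0$. Moreover $E'<0$ and $|e'_{jk}|y_k>b_j-x_j$.

Put $\eta=y'-y$. Then $x'-x=E'\eta$ and $\eta\ne0$. By (1.1), $\eta_i(E\eta)_i\le-\varepsilon\eta_i^2$, so Lemma 3.1(ii) applies.

If $\eta\ge0$, then $x'_k<x_k=a_k$, which is impossible. Hence $\eta\le0$ and $x'_k>a_k$. It follows that $y'_k\le0$, and
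$$x'_j-x_j\ge|e'_{jk}|\,|\eta_k|\ge|e'_{jk}|\,y_k>b_j-x_j .$$
This contradicts $x'_j\le b_j$. ∎

**Theorem 3.1.** *Let $E$ be exceptional and let $p^0$ be chosen as in Step 0.3. Then Steps 1 and 2 are well defined, and no cell is visited twice. An unbounded motion can occur only in a cell of nullity one, with $t$ constant and $0<t<1$.*

**Proof.** Consider the set
$$\Pi=\{(p,t):p\in\Gamma,\ 0<t\le1,\ F(p)=q(t)\}.$$
By (3.3), no point of $\Pi$ lies on a face $Q$ with $\dim F(Q)<n-1$. Also, if $\dim F(Q)=n-1$, then $q(t)\in\operatorname{aff}F(Q)$ for at most one real $t$, and this $t$ differs from $1$.

Thus a cell $P$ met by $\Pi$ has nullity at most one, and the solutions of $F(p)=q(t)$ in $\operatorname{aff}P\times R$ form a line. This line is parametrized by $t$ if the nullity is zero, and has constant $t$ if the nullity is one.

A point of $\Pi$ on the boundary of $P$ lies in the relative interior of a facet $Q$, and $F$ is injective on $\operatorname{aff}Q$. It is then the only point of the line in $\operatorname{aff}Q\times R$, so the line passes from it into the relative interior of $P$. The same holds for the other cell containing $Q$.

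Hence $\Pi$ is a one-dimensional manifold to which each cell contributes at most one interval. By Lemma 3.2, its only boundary point is $(p^0,1)$. The scheme traces the component starting at this point, so it repeats no cell. In its last cell, either $t$ reaches $0$ or the interval is unbounded. In the latter case $t$ is constant, since it is bounded. ∎

**Theorem 3.2.** *For exceptional $E$, the scheme returns a solution of* (3.1) *whenever* (3.1) *is feasible.*

**Proof.** Step 0.1 is covered by [14] and Property 1.2. In Step 0.2, suppose all $b_i=+\infty$. A feasible point has $y\ge0$, so $q=x-Ey\ge x\ge a$, and $(q,0)$ is a solution. The other case is symmetric. A point returned in Step 1 is plainly a solution. It remains to show that an unbounded motion implies infeasibility.

Let the motion occur at $t=\bar t$ in a cell $P$, whose vertical pieces are indexed by $\gamma$. Its direction is $(E\xi,\xi)$, where $\xi\ne0$ is supported on $\gamma$ and $(E\xi)_\gamma=0$. The matrix $E_{\gamma\gamma}$ has nullity one and a nonzero diagonal, so $|\gamma|\ge2$. Its adjugate equals $-\xi_\gamma u_\gamma^\top$ for a nonzero left null vector $u_\gamma$. Extend $u$ by zeros and put $v=E^\top u$, so that $v_\gamma=0$.

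Write $\Delta(S)=\det E_{SS}$. For $i\in\gamma$ and $l\notin\gamma$, the formulas for cofactors and bordered determinants, together with Lemma 3.1(i), give
$$u_i\xi_i=-\Delta(\gamma-\{i\})\ge0,\qquad v_l(E\xi)_l=\Delta(\gamma\cup\{l\})\le0.$$
We claim the strict forms
$$u_i\ne0\Rightarrow u_i\xi_i>0,\qquad v_l\ne0\Rightarrow v_l(E\xi)_l<0.\tag{3.4}$$
To prove them, note that the row space of $E_{\gamma\gamma}$ is the orthogonal complement of $\xi_\gamma$.

Suppose $u_i\ne0$ and $\xi_i=0$. Then some $u'$ supported on $\gamma$ has $(E^\top u')_\gamma$ equal to the $i$-th unit vector. For a suitable real $\theta$, the vector $u''=u'+\theta u$ has $u''_i(E^\top u'')_i<0$, and all its other products vanish. Since $(E^\top u'')_h=0$ for $h\in\gamma-\{i\}$, this contradicts Lemma 3.1(iii).

Suppose $v_l\ne0$ and $(E\xi)_l=0$. Then some $u'$ supported on $\gamma\cup\{l\}$ has $u'_l=1$ and $(E^\top u')_\gamma=0$. For a suitable $\theta$, the vector $u'+\theta u$ has a negative product at $l$ and zero products elsewhere. This again contradicts Lemma 3.1(iii), and (3.4) is proved.

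Now consider the linear function
$$u^\top F(x,y)=\sum_{i\in\gamma}u_ix_i-\sum_{l\notin\gamma}v_ly_l .$$
Recall that $(E\xi,\xi)$ is a recession direction of $P$. If $u_i>0$, then $\xi_i>0$, so $x_i=a_i$ on $P$. Likewise, $u_i<0$ gives $x_i=b_i$ on $P$. If $v_l<0$, then $(E\xi)_l>0$, so $b_l=+\infty$ and $y_l\ge0$ on $\widehat\Gamma$. Likewise, $v_l>0$ gives $y_l\le0$ on $\widehat\Gamma$. In both cases $y_l=0$ on $P$.

Each term is therefore minimized over $\widehat\Gamma$ at the points of $P$. Thus
$$u^\top q'\ge u^\top q(\bar t)\qquad\text{for all }q'\in F(\widehat\Gamma).$$
The inequality is strict for $q'=q^0$, which is an interior point of $F(\widehat\Gamma)$. Since $0<\bar t<1$, we obtain $u^\top q<u^\top q(\bar t)$. Hence $q\notin F(\widehat\Gamma)$. ∎

**Proof of (c)⇒(a) in Theorem 2.1.** Let (2.1) be feasible. Then each exceptional block is feasible, and it has a solution by Theorem 3.2. We must show that the problem on $\rho$ remains feasible when these solutions are substituted for $y_{N-\rho}$. Property 1.2 then finishes the proof.

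The constant vectors for which the problem on $\rho$ is feasible form the polyhedron
$$K=\{w_\rho-Rz_\rho:\ (x_i,y_i)\in\widehat\Gamma_i\text{ for }i\in\rho\}.$$
Let the linear function with coefficient vector $u$ be bounded below on $K$, and write
$$u^\top(w_\rho-Rz_\rho)=\sum_{i\in\rho}(r_ix_i+s_iy_i).$$
Each summand is bounded below on $\Gamma_i$. One end of $\Gamma_i$ has direction $(0,1)$ or $(-1,0)$, which excludes $r_i>0>s_i$. The other end has direction $(0,-1)$ or $(1,0)$, which excludes $r_i<0<s_i$. Therefore
$$u_i(R^\top u)_i=-r_is_i\le0\qquad(i\in\rho).$$
Row sufficiency and (2.2) give $u^\top C=0$. This applies to every inequality defining $K$, so $K$ is invariant under translation by the range of $C$, as required. ∎

## §4. Some Consequences

We first specialize Theorem 2.1 to the formulation of Júdice and Pires.

**Corollary 4.1.** *The system $y=Mx+q$ is box-$Q_0$ iff, after a simultaneous permutation of rows and columns,*
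$$M=\begin{pmatrix}\operatorname{diag}(A_1,\dots,A_r)&0\\ C&R\end{pmatrix},$$
*where $R$ is row sufficient,* (2.2) *holds, and each $A_l$ has a negative determinant while all its principal submatrices of order one less are nonsingular and row sufficient.*

**Proof.** In this system the components of $x$ are independent, so each $E_l$ in (2.1) is nonsingular. For nonsingular $E$, put $A=E^{-1}$ and let $A^{(k)}$ be $A$ without row and column $k$. Then $e_{kk}=\det A^{(k)}/\det A$, and $E/e_{kk}=(A^{(k)})^{-1}$ when $e_{kk}\ne0$. By Property 1.1, $E$ is exceptional iff $A$ has the stated property.

The matrices called $R$ here and in (2.1) describe the same subsystem, obtained by setting all variables outside $\rho$ to zero. They are therefore transforms of each other. Finally, (2.2) says that every identity $u^\top w_\rho=v^\top z_\rho$ of this subsystem with $u\circ v=0$ holds on all of $V$. This does not depend on the PD. ∎

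In particular, let $M$ be irreducible with no zero principal minor. Then $y=Mx+q$ is box-$Q_0$ iff all *proper* principal minors of $M$ are positive. The determinant may have either sign.

The hypothesis in [14] concerns $M$ alone, regardless of which variables are the $x_i$. Under that reading, row sufficiency is necessary up to a trivial modification.

**Corollary 4.2.** *The system $w=Mz+q$ is box-$Q_0$ for all $2^n$ assignments of the roles of $x_i$ and $y_i$ iff $M$ arises from a row sufficient matrix by negating some rows that have no nonzero off-diagonal entry.*

**Proof.** Assume the system is box-$Q_0$ for all assignments. The assignment $z=x$ puts $M$ in the form of Corollary 4.1. Now take $z=y$ and pivot on a block $A_l$. This gives $y_{\beta_l}=A_l^{-1}x_{\beta_l}$ on $V$, where $A_l^{-1}$ has negative diagonal and no zero entry. By (2.3), the block has order one. Hence
$$M=\begin{pmatrix}-D&0\\C&R\end{pmatrix},$$
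where $D$ is positive diagonal, $R$ is row sufficient, and (2.2) holds. Conversely, under any assignment, pivots on entries of $-D$ bring such a system to the form (2.1).

It remains to see that these conditions on $R$ and $C$ are equivalent to row sufficiency of
$$\widetilde M=\begin{pmatrix}D&0\\C&R\end{pmatrix}.$$
Suppose they hold and $u\circ\widetilde M^\top u\le0$. Then $u_\rho\circ R^\top u_\rho=0$, so $C^\top u_\rho=0$. The remaining products equal $d_{kk}u_k^2$ and must vanish too. Conversely, if $\widetilde M$ is row sufficient, so is $R$. If some $u_\rho$ violated (2.2) in column $k$, adjoining a small $u_k$ of sign opposite to $(C^\top u_\rho)_k$ would contradict the row sufficiency of $\widetilde M$. ∎

The box-type quadratic programs of [14] lead to the systems
$$\begin{pmatrix}x_\alpha\\y_{N-\alpha}\end{pmatrix}=\begin{pmatrix}H&-A\\A^\top&G\end{pmatrix}\begin{pmatrix}y_\alpha\\x_{N-\alpha}\end{pmatrix}+q,\tag{4.1}$$
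with $G$ and $H$ symmetric and positive semi-definite. We can now say exactly how far semi-definiteness may be relaxed.

**Corollary 4.3.** *Let $G$ and $H$ be arbitrary symmetric matrices. Then* (4.1) *is box-$Q_0$ iff it has a PD of the form* (2.1) *in which $C=0$, $R$ is positive semi-definite, and each $E_l$ is symmetric with negative diagonal and exactly one negative eigenvalue.*

**Proof.** The shape of (4.1) is equivalent to the identity $x^\top y'=x'^\top y$ for all $(x,y),(x',y')\in V$. It is therefore shared by all PDs. In (2.1), this forces $C=0$, makes each $E_l$ symmetric, and gives $R$ the shape (4.1).

A symmetric matrix with nonnegative principal minors is positive semi-definite, and positive semi-definite matrices are row sufficient. So $R$ and the matrices $E_l/e_{kk}$ are row sufficient iff they are positive semi-definite. By the inertia formula for Schur complements, the condition on $E_l/e_{kk}$ means that $E_l$ has exactly one negative eigenvalue. ∎

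Up to sign changes, these symmetric blocks belong to the class of matrices that occurs in the theory of quasi-convex quadratic functions$^{[3]}$.

**Remark 4.1.** For rational data, deciding whether a system is box-$Q_0$ is co-NP-complete. A PD violating (R1) or (R2) certifies a negative answer. For hardness, note that each $A_l$ in Corollary 4.1 is an irreducible diagonal block of the Frobenius normal form of $M$, because $A_l^{-1}$ has no zero entry. Hence $M$ is row sufficient iff $y=Mx+q$ is box-$Q_0$ and no such diagonal block has a negative determinant. The last condition can be tested in polynomial time, and recognizing row sufficiency is co-NP-complete$^{[13]}$.

**Remark 4.2.** Two-sided bounds are essential to Theorem 2.1. The matrix
$$M=\begin{pmatrix}-1&-2\\-2&-1\end{pmatrix}$$
is exceptional, so $x=My+q$ is box-$Q_0$. The family of one-sided, fixed and free conditions is invariant under interchanging $x_i$ and $y_i$. Hence every feasible problem for $y=Mx+q$ that uses only such conditions is solvable. Yet this system violates (2.3), so it is not box-$Q_0$.
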